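\documentclass[12pt]{article}
\usepackage{times}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\bf Proof}\ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large The worst case of the skip-free algorithm for\\[4pt]
birth-and-death decision processes on trees}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
Collins's skip-free algorithm solves a recurrent, average cost, skip-free
Markov decision process on a tree in finitely many iterations. We determine
how many it can need when the process moves only between adjacent nodes. For
$N$ states and $k\ge2$ actions, with arbitrary state-dependent costs and
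transition probabilities, the worst case lies between
$(N/(88\log_2N))^{\nu}$ and $(2N)^{\nu}$, where $\nu=1+\log_2k$. Up to
logarithmic factors it is therefore quadratic for two actions, and each
doubling of the number of actions raises the degree by one. On a given class
of trees, it is bounded by a polynomial in $N$ and $k$ exactly when the trees
have bounded Strahler number. We also show that the upper bound fails if
longer jumps are allowed and that, with common tie-breaking, Collins's rule
for the action at the root is never slower than his two alternatives.
\end{quote}

\noindent{\small KEYWORDS: Markov decision processes, Skip-free processes,
Birth-and-death processes, Newton's method, Worst-case complexity}

\section{Introduction}

An exact method for a finite Markov decision process (MDP) is judged by the
work in one iteration and by the number of iterations. For policy iteration,
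the usual convergence proof bounds the second quantity only by the number of
policies. Fearnley (2010) showed that it can be exponential, and Zhong and Ye
(2026) have given exponential examples with deterministic transitions. There
is thus good reason to look for models whose structure supports a better
method.

Collins (2015) introduced one such class. The states are the nodes of a rooted
tree, and the process can approach the root only one edge at a time. His
\emph{skip-free algorithm} solves no linear systems, since an iteration is a
single sweep from the leaves to the root. Each iteration before the last
strictly improves the policy, so with $N$ states and $k$ actions there are at
most $k^N$ iterations. We ask how far this guarantee can be improved.

Our main result answers the question for birth-and-death models on trees, in
which all moves are between adjacent nodes. These include the multi-class
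queue that motivates Collins's paper. For each fixed $k\ge2$ the worst case is
$N^{1+\log_2k}$ iterations, up to a power of $\log N$. The bounds are uniform
in $k$, and they show that no single polynomial in $N$ and $k$ suffices.

The algorithm is a form of Newton's method for minimising a ratio (Dinkelbach
1967). Earlier work bounds the iterations of that method by a polynomial in
the dimension for ratios of linear functions of a $0$--$1$ vector (Radzik
1998). Dadush et al.\ (2023) obtain such bounds for an accelerated version,
including for systems with two variables per inequality. Neither setting
covers our models, where the equation at a branching node involves at least
four unknowns. We know of no earlier lower bound for the skip-free algorithm,
and of no upper bound in terms of $N$ and $k$ beyond the number of policies.
Quasi-polynomial bounds are known for the number of breakpoints in parametric
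shortest path problems (Gusfield 1980, Carstensen 1983). However, many
breakpoints do not by themselves make Newton's method slow, since one step can
pass almost all of them.

Our examples accordingly have two parts. The first creates many linear pieces
by repeated folding. The use of a large parameter and its exponents, and the
folding of two interlaced staircases, are ideas that Allamigeon et al.\ (2018)
used against interior point methods. Here the folding takes place on a tree,
where no function can be used twice, and it must attain the best possible rate
for $k$ actions. The second part rescales the pieces so that Newton's method
cannot skip them. It costs only a constant factor in the number of states.

Sections \ref{sec:model} and \ref{sec:alg} describe the model, the algorithm
and the main theorem. Section \ref{sec:var} treats fixed trees, longer jumps
and the choice of action at the root. The bounds are proved in Section
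\ref{sec:proofs}.

\section{The birth-and-death MDP model}\label{sec:model}

Let $\T$ be a tree with $N\ge2$ nodes $0,\ldots,N-1$, rooted at $0$. Write
$\rho(i)$ for the parent of $i\ne0$, $\D(i)$ for the set of proper descendants
of $i$, and $\T(i)=\{i\}\cup\D(i)$. Leaves may lie at any depth. The nodes are
the states of a discrete time MDP whose action set $A$ has $k\ge2$ elements.
Action $a$ in state $i$ costs $c_i(a)$ and leads to state $j$ with probability
$p_{ij}(a)$. All policies are stationary and deterministic. We assume
throughout that the model is \emph{recurrent}, meaning that every policy $d$
gives an irreducible chain. Its average cost is $g(d)$, and $g^*=\min_dg(d)$.

The model is \emph{skip-free} on $\T$ if every transition from $i$ goes to
$\rho(i)$ or into $\T(i)$. It is a \emph{birth-and-death model} on $\T$ if
every transition from $i$ goes to $\rho(i)$, to $i$, or to a child of $i$. For
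$j\in\D(i)$ put $\bar p_{ij}(a)=\sum_{l\in\T(j)}p_{il}(a)$. In a
birth-and-death model this equals $p_{ij}(a)$ if $j$ is a child of $i$, and
zero otherwise.

As an example, take a pre-emptive last-come-first-served queue with two job
classes and capacity $M$, uniformised to discrete time. The state is the stack
of classes present, so $\T$ is the complete binary tree of height $M$. An
arrival is a move to a child and a departure is a move to the parent. In
Collins's version the action sets the service rate. If it also sets prices for
the two classes, then it affects their arrival rates as well. Section
\ref{sec:fixed} shows that control over the mix of arrivals changes the worst
case sharply.

\section{The skip-free algorithm and its worst case}\label{sec:alg}

For real $x$, define recursively from the leaves
\begin{align}
y_i(x)&=\min_{a\in A}\
 \frac{c_i(a)-x+\sum_{j\in\D(i)}\bar p_{ij}(a)y_j(x)}{p_{i\rho(i)}(a)},
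 \qquad i\ne0,\label{eq:y}\\
F_a(x)&=c_0(a)-x+\sum_{j\in\D(0)}\bar p_{0j}(a)y_j(x),
 \qquad F(x)=\min_{a\in A}F_a(x).\label{eq:F}
\end{align}
A \emph{sweep at $x$} evaluates (\ref{eq:y}) and records a minimising action
in each state $i\ne0$. In any recurrent skip-free model, $g^*$ is the unique
zero of $F$ (Collins 2015, Lemma 1). For a policy $d$, let $\ell_d$ be the
function $F$ of the model in which each state $i$ has only the action $d(i)$.

\begin{lemma}\label{lem:line}
The functions $y_i$, $F_a$ and $F$ are concave, piecewise linear and strictly
decreasing. The function $\ell_d$ is affine and strictly decreasing, vanishes
at $g(d)$, and satisfies $\ell_d\ge F_{d(0)}$. Equality holds at $x$ if $d$
agrees with a sweep at $x$ in all states $i\ne0$.
\end{lemma}

\pf The coefficients of the $y_j$ in (\ref{eq:y}) and (\ref{eq:F}) are
non-negative, so the first assertion follows by induction from the leaves. By
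the same induction, fixing the actions replaces each $y_i$ by a strictly
decreasing affine majorant, which equals $y_i$ at $x$ if the actions are
minimising there. The zero of $\ell_d$ is the optimal cost of a model whose
only policy is $d$. \epf

\noindent{\bf Skip-free algorithm} (Collins 2015)

\noindent 1. \underline{Initialisation}: Take any policy $d_0$ and put
$g_0=g(d_0)$.

\noindent 2. \underline{Iteration}: Sweep at $x=g_n$ to obtain $d_{n+1}(i)$
for $i\ne0$. Choose $a=d_{n+1}(0)$ to minimise one of the following, the same
one throughout the run:
\[
\text{(R1)}\ \ \frac{F_a(x)}{1-p_{00}(a)},\qquad
\text{(R2)}\ \ F_a(x),\qquad
\text{(R3)}\ \ g(d_{n+1}).
\]
Put $g_{n+1}=g(d_{n+1})$.

\noindent 3. \underline{Termination}: Stop if $g_{n+1}=g_n$, and otherwise
repeat step 2.

\medskip

Collins adopts (R3) and discusses (R1) and (R2) as variants. Under each rule,
$g_{n+1}<g_n$ if $g_n>g^*$, and $g_{n+1}=g_n$ if $g_n=g^*$ (Collins 2015,
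Theorem 2 and Lemma 7).

Let $I(\T,k)$ be the largest number of executions of step 2, over all
recurrent birth-and-death models on $\T$ with $k$ actions, all initial
policies and all ways of breaking ties. Let $I(N,k)$ be the maximum of
$I(\T,k)$ over trees with $N$ nodes. All our bounds hold for each of the three
rules. The examples for the lower bounds have rational data and work however
ties are broken.

\begin{theorem}\label{th:main}
Let $N,k\ge2$ and $\nu=1+\log_2k$. The worst-case number of iterations on
recurrent birth-and-death models on trees satisfies
\[
\Bigl(\frac{N}{88\log_2N}\Bigr)^{\nu}\ \le\ I(N,k)\ \le\ (2N)^{\nu}.
\]
The lower bound holds already for trees in which each node has at most two
children.
\end{theorem}

\noindent{\bf Remarks}
(1) For fixed $k$ we obtain $\log I(N,k)/\log N\to1+\log_2k$. For $k=N$ we
obtain $I(N,N)=N^{(1+o(1))\log_2N}$.
(2) The examples use state-dependent data of widely different magnitudes.
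A Newton step divides the product of the absolute value and the absolute slope
by at least four (Radzik 1998), so superpolynomially many Newton steps require
numbers of superpolynomial length.
(3) The lower bounds persist if each step may be lengthened by a factor of up
to any prescribed $\omega=\omega(N,k)$; see the remark after Lemma
\ref{lem:real}. The case $\omega=2$ covers the look-ahead method of Dadush et
al.\ (2023).
(4) The lower bounds concern this algorithm and not the underlying problem.
A sweep compares only affine functions of $x$, so the parametric search of
Megiddo (1979) finds $g^*$ in polynomially many arithmetic operations.

\section{Fixed trees, longer jumps and the root action}\label{sec:var}

\subsection{Fixed trees}\label{sec:fixed}

The \emph{Strahler number} of a leaf is $1$. That of any other node is the
largest Strahler number among its children, increased by $1$ if at least two
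children attain it. The Strahler number of a tree is that of its root.

\begin{theorem}\label{th:fixed}
Let $\T$ have $N$ nodes and Strahler number $\sigma$, and consider recurrent
birth-and-death models on $\T$ with $k\ge2$ actions.

\noindent(i) We have
\[
k^{\lfloor\sigma/2\rfloor-1}\ \le\ I(\T,k)\ \le\ (2k-2)(2k-1)^{\sigma-1}N+2 .
\]
On a class of rooted trees, $I(\T,k)$ is bounded by a polynomial in $N$ and
$k$ if and only if $\sigma$ is bounded on the class.

\noindent(ii) Suppose that in each state the ratios between the probabilities
of moving to the various children do not depend on the action. Then there are
at most $(2k-2)N+2$ iterations. On a path rooted at one end, where this
condition is automatic, $I(\T,k)\ge(k-1)(N-1)+1$.
\end{theorem}

For the queue of Section \ref{sec:model}, $\sigma=M+1$. If only service is
controlled, part (ii) gives a bound linear in $k$. If costs and all rates may
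depend on the state and the action, the worst case is at least
$k^{\lfloor(M-1)/2\rfloor}$.

\subsection{Longer jumps}

The upper bounds depend on the restriction to adjacent moves. Longer jumps,
such as batch arrivals, let several states use the same function $y_j$. Our
construction then needs no duplicate subtrees.

\begin{theorem}\label{th:jumps}
For $N\ge3$ and $k\ge2$, there is a recurrent skip-free model with $k$ actions
on the path $0,1,\ldots,N-1$, with unrestricted jumps away from the root, on
which the algorithm takes at least $k^{\lfloor(N-3)/5\rfloor}$ iterations from
some initial policy.
\end{theorem}

\subsection{The root action}

Collins reports that (R3) was never beaten in his computations, but notes that
his results do not compare the rules beyond a single step. His observation
holds in general.

\begin{theorem}\label{th:rules}
In a recurrent skip-free model, run the algorithm with (R3) and with one of
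(R1), (R2) from the same policy. Suppose that sweeps at equal values of $x$
break ties in the same way. Then the run with (R3) has no larger average cost
after each iteration, and it terminates no later.
\end{theorem}

\pf Let the two cost sequences be $g_n$, for (R3), and $g'_n$, both held at
$g^*$ after termination. Suppose $g_n\le g'_n$. If $g_n=g'_n$, the definition
of (R3) gives $g_{n+1}\le g'_{n+1}$. The same inequality is immediate if
$g'_{n+1}\ge g_n$.

There remains the case $g'_{n+1}<g_n<g'_n$. Let $d'$ be the next policy of the
second run. Let $d$ take the action $d'(0)$ at the root and follow the sweep
at $g_n$ elsewhere. By Lemma \ref{lem:line}, the affine function
$\ell_d-\ell_{d'}$ is non-positive at $g_n$ and non-negative at $g'_n$. It is
therefore non-positive at $g'_{n+1}$, where $\ell_{d'}$ vanishes. Hence
$g_{n+1}\le g(d)\le g'_{n+1}$, and the theorem follows by induction. \epf

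\section{Proofs of Theorems \ref{th:main}--\ref{th:jumps}}\label{sec:proofs}

\subsection{Counting breakpoints}

Put $H=\min_aF_a/(1-p_{00}(a))$ under (R1), and $H=F$ under (R2) and (R3). In
either case $H$ is concave, piecewise linear and strictly decreasing, with
zero $g^*$. Let $b_0$ be the number of breakpoints of $H$, and for $i\ne0$ let
$b_i$ be the number of breakpoints of $y_i$. The first lemma is the standard
estimate for Newton's method.

\begin{lemma}\label{lem:newton}
The algorithm takes at most $b_0+2$ iterations.
\end{lemma}

\pf The breakpoints divide the real line into $b_0+1$ intervals. Assign each
breakpoint to the interval on its right. Suppose $g_n>g^*$ lies in an interval
on which $H$ equals the affine function $\ell$. Under (R1) and (R2), Lemma
\ref{lem:line} shows that $g_{n+1}$ is the zero of a supporting line of $H$ at
$g_n$. Under (R3) it is at most such a zero. Since $H(g_n)<0$ and $\ell$ is
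the steepest supporting line at $g_n$, we have $\ell(g_{n+1})\ge0$. If
$g_{n+1}$ lies in the same interval, then $H(g_{n+1})\ge0$ and so
$g_{n+1}=g^*$. Thus the iterations before the last start in distinct
intervals. \epf

The next lemma uses the simplest form of an argument of Davenport and Schinzel
(1965).

\begin{lemma}\label{lem:ds}
Let $f$ be concave and piecewise linear with $b$ breakpoints. Let
$\psi_1,\ldots,\psi_k$ be continuous and piecewise linear, with all their
breakpoints in a set of size $b'$, and let $w_1,\ldots,w_k\ge0$. Then
$\min_a(w_af+\psi_a)$ has at most $b+(2k-1)b'+2k-2$ breakpoints.
\end{lemma}

\pf Order the indices so that $w_1\le\cdots\le w_k$, and put
$\phi_a=w_af+\psi_a$. Consider one of the $b'+1$ open intervals on which all
the $\psi_a$ are affine. Label each of its points by the least index
minimising $\phi_a$. The interval splits into finitely many maximal runs of
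constant label, some of which may be single points.

If $a<a'$, then $\phi_{a'}-\phi_a$ is concave here, so the set where
$\phi_a\le\phi_{a'}$ is an interval. Hence $a'$ never occurs between two
occurrences of $a$. A sequence on $k$ symbols with this property and no equal
neighbours has length at most $2k-1$. Indeed, its least symbol occurs only
once. Deleting that symbol, and one of its two neighbours if they are equal,
leaves such a sequence on $k-1$ symbols.

So the label changes at no more than $2k-2$ points of the interval. Any other
breakpoint in the interval is a breakpoint of $f$. The total is at most
$b+b'+(2k-2)(b'+1)$. \epf

Following Sleator and Tarjan (1983), call one child of each non-leaf node
\emph{heavy} and the others \emph{light}. Put $W_i=1$ at a leaf. At a node $i$
with heavy child $j_0$, put
\begin{equation}\label{eq:W}
W_i=1+W_{j_0}+(2k-1)\sum_{j\text{ light child of }i}W_j .
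\end{equation}
In a birth-and-death model we can apply Lemma \ref{lem:ds} at $i$, including
at the root, with $f=y_{j_0}$ and with $b'$ at most the sum of $b_j$ over the
light children. A leaf has $b_i\le k-1$. By induction $b_i\le(2k-2)W_i$.
Lemma \ref{lem:newton} now gives, for every choice of heavy children,
\begin{equation}\label{eq:upper}
I(\T,k)\le(2k-2)W_0+2 .
\end{equation}

\subsection{Constructing slow models}

We first build functions and then turn them into MDPs. A \emph{network} on
nodes $0,\ldots,N-1$ is a system
\begin{equation}\label{eq:net}
f_i(\xi)=\min_{a\in A}\Bigl\{\alpha_i(a)+\beta_i(a)\xi
 +\sum_{j\in J(i)}w_{ij}(a)f_j(\xi)\Bigr\}
\end{equation}
with non-negative coefficients, those at node $0$ being independent of $a$. In
a \emph{tree network}, $J(i)$ is the set of children of $i$ in a tree rooted
at $0$. In a \emph{line network}, $J(i)=\{i+1,\ldots,N-1\}$. A minimum of
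fewer than $k$ expressions is obtained by repeating one of them. Every $f_i$
is concave and non-decreasing.

Each coefficient will have the form $c\theta^u$, where $c\ge0$ and $u$ are
constants and $\theta$ is a large parameter. A function $f$ depending on
$\theta$ has \emph{order $o$ at scale $s$} if the limits
\[
\hat f(\lambda)=\lim_{\theta\to\infty}\theta^{-o}f(\lambda\theta^{2s}),
\qquad\lambda=1,2,
\]
exist and are finite and positive. For non-decreasing $f$ we then have
$\hat f(2)\ge\hat f(1)$. We call $f$ \emph{active} at $s$ if this inequality
is strict. The order of a sum is the largest of the orders, the order of a
minimum is the smallest, and multiplication by $\theta^u$ adds $u$ to the
order.

\begin{lemma}\label{lem:real}
Suppose that $f_0$ is active and has order $0$ at each of $L$ distinct scales.
Then there is a recurrent model with $N$ states, $k$ actions and rational data
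on which the algorithm takes at least $L$ iterations from some initial policy.
For a tree network it is a birth-and-death model on the same tree. For a line
network it is a skip-free model on the path $0,\ldots,N-1$.
\end{lemma}

\pf Let the scales be $s_1<\cdots<s_L$ and put $\xi_l=\theta^{2s_l}$. As
$\theta\to\infty$, each $f_0(\xi_l)$ has a finite limit, each
$f_0(2\xi_l)-f_0(\xi_l)$ has a positive limit, and
$\xi_{l+1}/\xi_l\to\infty$. We can therefore fix a rational $C$, and then
$\theta$, such that
\begin{equation}\label{eq:slow}
f_0(\xi_L)<C,\qquad
f_0(\xi_l)+\frac{f_0(2\xi_l)-f_0(\xi_l)}{\xi_l}\,(\xi_{l+1}-\xi_l)>C
\quad(1\le l<L).
\end{equation}
These are finitely many strict inequalities between continuous functions of
the coefficients. They still hold when every coefficient in (\ref{eq:net}) is
replaced by a sufficiently close positive rational, with those at node $0$
kept independent of $a$. In a line network we further replace $f_i$ by
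$\gamma^if_i$ for a large integer $\gamma$. This leaves $f_0$ unchanged and
multiplies $w_{ij}(a)$ by $\gamma^{i-j}$, making it strictly decreasing in
$j$.

Choose an integer $\kappa$ with $\kappa\beta_i(a)\ge1+\sum_jw_{ij}(a)$ for all
$i$ and $a$, and put $\pi_i(a)=1/(\kappa\beta_i(a))$. Define
\begin{align*}
p_{i\rho(i)}(a)&=\pi_i(a),& c_i(a)&=\pi_i(a)\alpha_i(a)&&(i\ne0),\\
\bar p_{ij}(a)&=\pi_i(a)w_{ij}(a)\quad(j\in J(i)),&
c_0(a)&=\pi_0(\alpha_0-C).
\end{align*}
For $j\in J(i)$ take $p_{ij}=\bar p_{ij}$ in the tree case, and
$p_{ij}=\bar p_{ij}-\bar p_{i,j+1}$, with $\bar p_{iN}=0$, in the line case.
By the choice of $\kappa$ the probabilities out of $i$ sum to at most $1$, and
the remainder is assigned to $p_{ii}$. Every edge can be crossed in both
directions under every policy, so the model is recurrent.

With $\xi=-\kappa x$, equations (\ref{eq:y}) and (\ref{eq:F}) give
$y_i(x)=f_i(\xi)$ and $F(x)=\pi_0(f_0(\xi)-C)$. All root actions are alike, so
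the three rules coincide. By Lemma \ref{lem:line}, an iteration moves from
$\xi$ to the point $\xi'$ at which some increasing supporting line of $f_0$ at
$\xi$ takes the value $C$.

Suppose $\xi\le\xi_l$ with $l<L$. By concavity, that line is at least
$f_0(\xi_l)$ at $\xi_l$, and its slope is at least that of the chord of $f_0$
over $[\xi_l,2\xi_l]$. By (\ref{eq:slow}) it exceeds $C$ at $\xi_{l+1}$, so
$\xi'<\xi_{l+1}$. Now let $d_0$ be a policy given by a sweep at
$x=-\xi_1/\kappa$. For $1\le n<L$, the $n$th iteration starts at a point
$\xi<\xi_{n+1}\le\xi_L$. There $f_0(\xi)<C$, so this iteration is not the
last. \epf

\noindent{\bf Remark} Given $\omega\ge1$, we can choose $\theta$ so that
(\ref{eq:slow}) holds with $\xi_{l+1}/\omega$ in place of $\xi_{l+1}$. The
iterates are positive, so a lengthened step from $\xi\le\xi_l$ reaches at most
$\xi+\omega(\xi'-\xi)\le\omega\xi'<\xi_{l+1}$. The count is unchanged.

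\medskip

We next construct functions that are active at many scales, without yet asking
for order $0$. Fix $R>0$. For $Z\subset\mathbb{R}$, a \emph{$Z$-staircase} is
a function computed at a node of a network that has order $s+\dist(s,Z)$ at
every scale $s\in[-R/2,R/2]$. A \emph{lattice of spacing $P$} is a set
$z+P\Z$ with $z$ real.

\begin{lemma}\label{lem:stair}
(i) If $Z$ is a lattice of spacing $R$, a single node computes a
$Z$-staircase.

\noindent(ii) Let $Z$ be a lattice of spacing $2h$, let $f$ be a
$Z$-staircase, and let $\tilde f$ be a $(Z+h)$-staircase. If $U\subset[0,h]$
and $1\le|U|\le k$, then
\[
\min_{u\in U}\{\theta^{-u}f+\theta^{u-h}\tilde f\}
\]
is a staircase for the set $(Z+U)\cup(Z-U)$.

\noindent(iii) If $Z$ is a lattice of spacing $R/(2k)^t$, with $t\ge0$ an
integer, then a complete binary tree of height $t$, having $2^{t+1}-1$ nodes,
computes a $Z$-staircase at its top node.

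\noindent(iv) A $Z$-staircase is active at every $s\in Z\cap[-R/2,R/2)$.
\end{lemma}

\pf (i) The function $\theta^z+\theta^{-z}\xi$ has order
$\max(z,2s-z)=s+|s-z|$. On an interval of length $R$, two points $z\in Z$
suffice to attain $\dist(s,Z)$. Take the minimum of the two corresponding
functions.

(ii) Put $\delta=\dist(s,Z)$, so that $\dist(s,Z+h)=h-\delta$. The expression
indexed by $u$ has order $s+\max(\delta-u,u-\delta)=s+|\delta-u|$. Moreover,
$|\delta-u|$ is the distance from $s$ to $(Z+u)\cup(Z-u)$. This is clear for
$s\in[z,z+h]$ with $z\in Z$, and both quantities are invariant under
reflection in $z$ and translation by $2h$. Now minimise over $u$.

(iii) In (ii) take $h=kP$ and $U=\{P/2,3P/2,\ldots,(k-\frac12)P\}$. From
staircases for $z+2kP\Z$ and $z+kP+2kP\Z$, one node produces a staircase for
$z+P/2+P\Z$. As $z$ is arbitrary, the claim follows from (i) by induction on
$t$.

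(iv) Expanding the minima in (\ref{eq:net}) writes the staircase as a minimum
of finitely many functions $\alpha_e+\beta_e\xi$. Each $\alpha_e$ and
$\beta_e$ is a finite sum of terms $c\theta^u$ with $c>0$. Let $u_e$ and $v_e$
be their leading exponents, with $-\infty$ for an empty sum. The order at a
scale $s'$ is $\min_e\max(u_e,v_e+2s')$.

Suppose $e$ attains this minimum at $s$, where the order is $s$. If
$v_e+2s<u_e$, the order at a slightly larger scale $s'$ would be at most
$u_e=s$. But that order is at least $s'$. Hence $v_e+2s\ge u_e$ for every
minimising $e$. The limit $\hat f(\lambda)$ at $s$ is therefore a minimum of
finitely many affine functions of $\lambda$ with positive slopes. \epf

A $\Z$-staircase is active at many scales, but its orders there are all
different. The following operation raises the order towards that of a
reference function while preserving activity. It uses each of its two inputs
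at one node only, which makes it available on a tree.

\begin{lemma}\label{lem:level}
Let $P>0$, let $E$ be a finite set of scales, and let $G$ and $V$ be
non-decreasing. Suppose that at each $s\in E$ the function $V$ has order
$o(s)$, and $G$ is active with order $o(s)-n(s)P$, where $n(s)\ge0$ is an
integer. Then for a sufficiently large constant $\Gamma$,
\begin{equation}\label{eq:level}
G^+=\min_{a=0,\ldots,k-1}\bigl\{\theta^{aP}G+(k-1-a)\Gamma V\bigr\}
\end{equation}
is active at each $s\in E$, with order $o(s)-\max\{n(s)-(k-1),0\}P$.
\end{lemma}

\pf Choose $\Gamma$ so that $\Gamma\hat V(\lambda)\ge\hat G(\lambda)$ for
$\lambda=1,2$ at every scale in $E$. Fix $s\in E$, and write $o=o(s)$ and
$n=n(s)$.

If $n>k-1$, the expressions with $a<k-1$ have order $o$. The last expression
has the smaller order $o-(n-k+1)P$. So $G^+$ has that order, with limit
$\hat G$.

If $n\le k-1$, divide each expression by $\theta^o$ and let $\theta\to\infty$.
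The limit is
\[
(k-1-a)\Gamma\hat V\ \text{ if }a<n,\qquad
\hat G+(k-1-n)\Gamma\hat V\ \text{ if }a=n,\qquad
\infty\ \text{ if }a>n .
\]
By the choice of $\Gamma$, the middle value is the least. So $G^+$ has order
$o$, with limit $\hat G+(k-1-n)\Gamma\hat V$.

In both cases $G^+$ is active, since $\hat G(2)>\hat G(1)$ and
$\hat V(2)\ge\hat V(1)$. \epf

With a constant reference function, each use of (\ref{eq:level}) brings only
$k-1$ further scales to order $0$. With a coarse staircase as reference, one
node acts on all the steps of that staircase at once. We use coarser and
coarser staircases, correcting one digit of the scale at each stage.

\begin{lemma}\label{lem:digits}
Let $1=P_0,P_1,\ldots,P_r=R$ and $D_1,\ldots,D_r$ be positive integers such
that $P_j/P_{j-1}$ is an integer and is at least $2D_j$. Let $V_j$ be a
$P_j\Z$-staircase for $0\le j\le r$. Start with $G=V_0$. At stage
$j=1,\ldots,r$, apply (\ref{eq:level}) $\lceil(D_j-1)/(k-1)\rceil$ times, with
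$V=V_j$, $P=P_{j-1}$ and a suitable $\Gamma$ each time. The resulting function
is active with order $0$ at $D_1D_2\cdots D_r$ distinct scales.
\end{lemma}

\pf Let $E$ consist of the integers
\[
s=-\sum_{l=1}^rn_lP_{l-1},\qquad n_l\in\{0,\ldots,D_l-1\}.
\]
They are distinct, because the $n_l$ are the mixed radix digits of $-s$. For
such an $s$ put $o_j=-\sum_{l>j}n_lP_{l-1}$. Then $o_j\in P_j\Z$, $o_0=s$ and
$o_r=0$. Since $n_jP_{j-1}\le P_j/2-P_{j-1}$, induction on $j$ gives
\[
0\le o_j-s=\sum_{l\le j}n_lP_{l-1}<P_j/2 .
\]
Thus $E\subset(-R/2,0]$, and $o_j$ is the point of $P_j\Z$ nearest to $s$. The
order of $V_j$ at $s$ is therefore $s+(o_j-s)=o_j$.

We claim that after stage $j$ the function $G$ is active with order $o_j$ at
each $s\in E$. For $j=0$ this follows from Lemma \ref{lem:stair}(iv). At the
start of stage $j$ the order is $o_{j-1}=o_j-n_jP_{j-1}$, with $n_j\le D_j-1$.
By Lemma \ref{lem:level}, the prescribed number of applications raises it to
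$o_j$ and preserves activity. The case $j=r$ is the lemma. \epf

In a tree network, each application of (\ref{eq:level}) is a node with two
children. One is the top of the subtree computing the current $G$, and the
other is the top of a fresh copy of the subtree for $V_j$. The root $0$ copies
the final $G$. Unused nodes can be added with all coefficients zero and with
weight zero at their parents.

\subsection{Completing the proofs}

\noindent{\bf Proof of Theorem \ref{th:main}}
Note that $2^\nu=2k$ and $\nu\ge2$.

\emph{Upper bound.} Let $N_i=|\T(i)|$, and take as heavy a child with the
largest subtree. For $u\ge v\ge0$ we have
\[
u^\nu+(2k-1)v^\nu\le(u+v)^\nu,
\]
since $(u+v)^\nu-u^\nu$ is non-decreasing in $u$ and equality holds at $u=v$.
Apply this repeatedly, starting with the heavy child and adding the light
children one at a time. By induction, (\ref{eq:W}) gives
$W_i\le1+(N_i-1)^\nu\le N_i^\nu$. Then (\ref{eq:upper}) gives
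$I(N,k)\le(2k-2)N^\nu+2\le(2N)^\nu$.

\emph{Lower bound.} The claim is trivial for $N<44$. Otherwise put
$m=\lfloor\log_2(N/22)\rfloor\ge1$ and $R=(2k)^m$. Each stage of Lemma
\ref{lem:digits} discards half of the scales, so we want few stages. Later
stages can be longer because their staircases need fewer nodes. Set $m_0=0$
and
\[
m_j=\min\Bigl\{m,\ m_{j-1}+1+\Bigl\lfloor\frac{5m_{j-1}}{6\nu}\Bigr\rfloor\Bigr\},
\]
stopping at the first $r$ with $m_r=m$. Apply Lemma \ref{lem:digits} with
$P_j=(2k)^{m_j}$ and $D_j=P_j/(2P_{j-1})$, taking the $V_j$ from Lemma
\ref{lem:stair}(iii).

We first count nodes. The root and $V_0$ use $2^{m+1}$. Since $k\le2(k-1)$,
the number of applications of (\ref{eq:level}) in stage $j$ is at most
\[
2(2k)^{m_j-m_{j-1}-1}\le2\cdot2^{5m_{j-1}/6}.
\]
Each of them, with its copy of $V_j$, uses $2^{m-m_j+1}\le2^{m-m_{j-1}}$
nodes. The $m_{j-1}$ are distinct non-negative integers, so the total is at
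most
\[
2^{m+1}\Bigl(1+\sum_{t\ge0}2^{-t/6}\Bigr)<22\cdot2^m\le N .
\]
Attach a path of unused nodes to a leaf to obtain exactly $N$ nodes. No node
has more than two children.

We next count stages. By convexity, $2^t\le1+5t/6$ for $0\le t\le\frac12$,
since $\sqrt2<17/12$. Hence $m_j\ge2^{1/\nu}m_{j-1}$ for $j<r$. As $m_1=1$,
for $r\ge2$ we obtain $m\ge m_{r-1}\ge2^{(r-2)/\nu}$. Thus
$2^r\le4m^\nu\le(2m)^\nu$, which also holds for $r=1$.

Finally, $2^m>N/44$ and $m\le\log_2N$. By Lemmas \ref{lem:digits} and
\ref{lem:real},
\[
I(N,k)\ \ge\ D_1\cdots D_r\ =\ \frac{(2k)^m}{2^r}
\ \ge\ \Bigl(\frac{2^m}{2m}\Bigr)^{\nu}
\ \ge\ \Bigl(\frac{N}{88\log_2N}\Bigr)^{\nu}.
\]
\epf

\noindent{\bf Proof of Theorem \ref{th:fixed}}
(i) Take as heavy a child with the largest Strahler number. A light child then
has a smaller Strahler number than its parent, so a path from the root meets
at most $\sigma-1$ light children. Expanding (\ref{eq:W}) gives
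$W_0\le(2k-1)^{\sigma-1}N$, and (\ref{eq:upper}) gives the upper bound.

For the lower bound put $m=\lfloor\sigma/2\rfloor-1$, which we may assume is
positive. Apply Lemma \ref{lem:digits} with $r=m$, $P_j=(2k)^j$ and $D_j=k$.
Each stage is a single application of (\ref{eq:level}). So the final function
is computed on a binary tree of height $2m$, and it is active with order $0$
at $k^m$ scales.

Any function computed on a binary tree of height at most $t$ can also be
computed at any node of $\T$ with Strahler number at least $t+1$. This is
clear for $t=0$. For $t\ge1$, pass to a deepest node in its subtree with
Strahler number at least $t+1$. That node has two children with Strahler
number $t$, to which induction applies, and the nodes above it copy its
function. Some child of the root has Strahler number at least
$\sigma-1\ge2m+1$. Lemma \ref{lem:real} therefore gives $I(\T,k)\ge k^m$.

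If $\sigma$ is bounded on a class, the upper bound is polynomial. If it is
unbounded, any proposed polynomial is exceeded by fixing a tree with large
enough $\sigma$ and letting $k\to\infty$.

(ii) For the children $j$ of $i$ we can write $p_{ij}(a)=w_i(a)q_{ij}$, with
both factors positive. Apply Lemma \ref{lem:ds} with $f=\sum_jq_{ij}y_j$ and
$b'=0$. This gives $b_i\le\sum_jb_j+2k-2$, so $b_0\le(2k-2)N$, and Lemma
\ref{lem:newton} applies.

On a path, start with $G(\xi)=\xi$. It is active with order $-n$ at the scales
$s=-n/2$, for $n=0,\ldots,(k-1)(N-1)$. Apply (\ref{eq:level}) with $V=1$ and
$P=1$ at nodes $N-1,\ldots,1$ in turn. By Lemma \ref{lem:level} the result is
active with order $0$ at all these scales, and Lemma \ref{lem:real} applies.
\epf

\noindent{\bf Proof of Theorem \ref{th:jumps}}
Put $r=\lfloor(N-3)/5\rfloor$, $q=2(k-1)$ and $R=q^{2r}$. By a \emph{pair of
spacing $P$} we mean staircases for $P\Z$ and $P/2+P\Z$. Lemma
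\ref{lem:stair}(i) gives a pair of spacing $R$ on two nodes. Given a pair of
spacing $qP$, apply Lemma \ref{lem:stair}(ii) with $h=(k-1)P$ and with each of
\[
U=\{0,P,\ldots,(k-1)P\},\qquad U=\{P/2,3P/2,\ldots,(k-\tfrac32)P\}.
\]
This gives a pair of spacing $P$. In a line network the two new nodes can
share their inputs, so $4r+2$ nodes supply pairs of all the spacings
$R,R/q,\ldots,1$.

Since $q^2\ge2k$, Lemma \ref{lem:digits} applies with $P_j=q^{2j}$ and
$D_j=k$. It needs $r$ further nodes, which read the staircases already built.
With the root there are $5r+3\le N$ nodes. Number them in reverse order of
construction, append unused nodes, and apply Lemma \ref{lem:real} with
$L=k^r$. \epf

\noindent{\bf Remark}
The logarithm in Theorem \ref{th:main} comes from Lemma \ref{lem:digits},
which keeps only the scales where the order of each reference staircase is
locally constant to the left. We do not know whether this loss is necessary,
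that is, whether $I(N,k)$ is of exact order $N^{1+\log_2k}$ for fixed $k$.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018),
`Log-barrier interior point methods are not strongly polynomial', \emph{SIAM
Journal on Applied Algebra and Geometry} {\bf 2}, 140--178.
\item Carstensen, P. J. (1983), \emph{The complexity of some problems in
parametric linear and combinatorial programming}, PhD thesis, University of
Michigan.
\item Collins, E. J. (2015), `Models and algorithms for skip-free Markov
decision processes on trees', \emph{Journal of the Operational Research
Society} {\bf 66}, 1595--1604. Results are numbered as in arXiv:1309.4291.
\item Dadush, D., Koh, Z. K., Natura, B. and V\'egh, L. A. (2023), `An
accelerated Newton--Dinkelbach method and its application to two variables per
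inequality systems', \emph{Mathematics of Operations Research} {\bf 48};
arXiv:2004.08634.
\item Davenport, H. and Schinzel, A. (1965), `A combinatorial problem
connected with differential equations', \emph{American Journal of Mathematics}
{\bf 87}, 684--694.
\item Dinkelbach, W. (1967), `On nonlinear fractional programming',
\emph{Management Science} {\bf 13}, 492--498.
\item Fearnley, J. (2010), `Exponential lower bounds for policy iteration',
\emph{Proceedings of ICALP 2010}; arXiv:1003.3418.
\item Gusfield, D. (1980), \emph{Sensitivity analysis for combinatorial
optimization}, PhD thesis, University of California, Berkeley.
\item Megiddo, N. (1979), `Combinatorial optimization with rational objective
functions', \emph{Mathematics of Operations Research} {\bf 4}, 414--424.
\item Radzik, T. (1998), `Fractional combinatorial optimization', in D.-Z. Du
and P. M. Pardalos, eds, \emph{Handbook of Combinatorial Optimization},
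Vol.~1, Kluwer, 429--478.
\item Sleator, D. D. and Tarjan, R. E. (1983), `A data structure for dynamic
trees', \emph{Journal of Computer and System Sciences} {\bf 26}, 362--391.
\item Zhong, H. and Ye, Y. (2026), `Policy iteration is not polynomial for
deterministic Markov decision processes: the price of algorithmic anarchy',
arXiv:2609.40147.
\end{list}

\end{document}
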